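\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\opt}{\textnormal{OPT}}
\newcommand{\statement}[3]{\begin{quote}#1\\ INSTANCE: #2\\ GOAL: #3\end{quote}}

\begin{document}

\title{Star Routing: Tight Factors under Unique Games for Costly Stops and for Weighted Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Star Routing: Costly Stops and Weighted Paths}
\institute{}
\maketitle

\begin{abstract}
In the star routing problem of Delle Donne and Tagliavini, a truck must visit an endpoint of every edge in a given set $X$. Its authors asked what happens when the edges have weights, when there are several trucks, and when the driver's time is counted. Assuming the Unique Games Conjecture (UGC), we determine the approximation threshold of two such versions.

In the first, the graph is unweighted, routes are closed, and each stop costs $\lambda$. For every $\lambda \geq 3/2$ and $\varepsilon>0$ we give a deterministic $(2+\varepsilon)$-approximation algorithm. It also handles trucks based at several depots, provided that no depot touches $X$. Known rounding methods give a factor of about $3$, and under UGC every factor below $2$ is NP-hard.

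In the second, the graph is weighted and the route has a prescribed start and end. We show that under UGC every factor below $3$ is NP-hard, even for points on two parallel lines in the plane. Standard rounding attains $3$. Since closed routes admit a factor slightly below $3$, under UGC and $\textnormal{P}\neq\textnormal{NP}$ paths are strictly harder to approximate than tours, unlike in metric TSP. The threshold of the original problem, where routes are closed and stops are free, remains open.
\end{abstract}

\section{Introduction}

A driver who delivers newspapers can park at a corner and serve the surrounding blocks on foot. Delle Donne and Tagliavini \cite{DT} modeled this as STAR ROUTING (STAR). The input is an unweighted graph $G$ and a set $X$ of customer edges, and the task is to find a shortest closed walk whose vertices cover $X$. They gave a $9/2$-approximation algorithm and showed that STAR is at least as hard to approximate as VERTEX COVER (VC).

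The problem combines two tasks. Choosing the corners is a vertex cover problem, for which algorithms lose a factor $2$. Visiting them is a traveling salesman problem (TSP), for which algorithms lose about $3/2$. Must these two losses multiply? We answer this question for two of the extensions suggested by \cite{DT}, and the answers are opposite.

The first extension charges for the time spent at each stop, and allows several trucks.

\statement{STAR WITH STOPS}
{A connected unweighted graph $G=(V,E)$, a non-empty set $X\subseteq E$, a rational $\lambda\geq 0$, and a non-empty set $Q\subseteq V$ of depots. Either $|Q|=1$, or no depot is an endpoint of an edge of $X$.}
{Find closed walks, each through a depot, and a set $U$ of vertices on them (the \emph{stops}) that covers $X$, minimizing the total length plus $\lambda|U|$.}

\noindent
A single truck without a depot is handled by trying every vertex as the depot. For $\lambda=0$ this is STAR. We show that the losses need not multiply once a stop takes as long as driving a block and a half. For $\lambda\geq 3/2$ there is a $(2+\varepsilon)$-approximation algorithm (Theorem~\ref{thm:stops}), which matches the lower bound inherited from VC. The set $X$ is arbitrary, so the customers may be adjacent, far apart, or both.

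The second extension has weights, and the truck drives from the printing plant to a garage.

\statement{WEIGHTED PATH STAR}
{A connected graph $G=(V,E)$ with non-negative edge weights, a set $X\subseteq E$, and vertices $s,t$.}
{Find a minimum weight walk from $s$ to $t$ whose vertices cover $X$.}

\noindent
Here the losses do multiply. Under the Unique Games Conjecture (UGC) \cite{Khot}, the threshold is exactly $3$ (Theorems~\ref{thm:hard} and~\ref{thm:three}). This holds even in the plane, where TSP itself has an approximation scheme.

These results do not settle STAR itself, nor its weighted closed version.

\paragraph*{\textbf{Related work.}}

The case $X=E$ of weighted STAR is the tour cover problem of Arkin, Halld\'orsson and Hassin \cite{AHH}, for which K\"onemann et al.\ \cite{KKPS} gave a $3$-approximation algorithm. For general $X$, weighted STAR is the group TSP with groups of size two, and Slav\'ik's rounding \cite{Slavik} gives the factor $3$. The same rounding handles stop costs and prescribed endpoints. For closed routes, the algorithm of Karlin, Klein and Oveis Gharan \cite{KKO} lowers the factor very slightly. We know of no better published guarantee for either of our problems.

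On the negative side, Khot and Regev \cite{KR} proved that, under UGC, it is NP-hard to approximate VC within $2-\varepsilon$. This is the best previous lower bound we know for either problem. In the plane, TSP with pairs of points as neighborhoods is APX-hard \cite{DO}, and TSP with connected neighborhoods is hard within $2-\varepsilon$ \cite{SS}. Our reduction starts from a strengthening of \cite{KR} due to Bansal and Khot \cite{BK}. A recent preprint \cite{UGT} announces a proof of UGC. We keep UGC as an explicit hypothesis, and our algorithms do not depend on it.

For metric TSP, Traub, Vygen and Zenklusen \cite{TVZ} showed that the path version is as easy to approximate as the tour version, up to an arbitrarily small error. The standard linear program for the path version has integrality gap $3/2$ \cite{Li}. The classical example for this gap consists of two long parallel paths (see \cite{AKS}), and our reduction turns that example into a hardness gadget.

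Our algorithm uses three known ideas. One is to pay locally for subgraphs on which every vertex cover is large \cite{BE}. Another is that graphs without long cycles have small treewidth \cite{FL}. The third is to build Steiner trees from components with three terminals \cite{Zel}, optimized by matroid parity \cite{PS,IK}. We combine them with a minimax lemma that chooses a vertex cover close to the unknown optimal one.

\paragraph*{\textbf{Organization.}}
Section~\ref{sec:hard} proves the lower bounds. Section~\ref{sec:general} adapts the known rounding to our setting, and separates paths from tours. Section~\ref{sec:stops} gives the $(2+\varepsilon)$-approximation algorithm. Section~\ref{sec:open} lists what remains open.

\paragraph*{\textbf{Notation.}}
Walks may repeat vertices and edges, and a single vertex is a closed walk of length $0$. Cycles are simple. A set of vertices \emph{covers} $X$ if it contains an endpoint of each edge of $X$. We write $G[X]$ for the graph formed by the edges of $X$ and their endpoints, and $d_G$ for shortest path distance. The complete graph on $V$ is $K(V)$, and $\delta(S)$ is the set of its edges with exactly one endpoint in $S$. For a vector $x$ on these edges, $x(F)=\sum_{e\in F}x_e$ and $d_G(x)=\sum_{uv}d_G(u,v)x_{uv}$. The optimal cost of the instance at hand is $\opt$.

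\section{Paths are hard, even on two lines}
\label{sec:hard}

We reduce from the following gap problem.

\begin{theorem}[Bansal and Khot \cite{BK}]
\label{thm:BK}
Assume UGC. For every $\gamma>0$, given a graph $\Gamma$ with $n$ vertices, it is NP-hard to distinguish these two cases.
\begin{itemize}
\item YES: $\Gamma$ has two disjoint independent sets, each of size at least $(1/2-\gamma)n$.
\item NO: every independent set of $\Gamma$ has size at most $\gamma n$.
\end{itemize}
\end{theorem}

The truck will travel along a long, narrow corridor with customers on both sides. In the YES case it needs only one side of almost every section. In the NO case it needs both sides almost everywhere. Since it must finish at the far end, it then drives along most of the corridor three times.

\begin{theorem}
\label{thm:hard}
Assume UGC. For every $\varepsilon>0$, it is NP-hard to approximate WEIGHTED PATH STAR within $3-\varepsilon$. The same holds for finding a shortest Euclidean or rectilinear curve from $s$ to $t$ that visits a point of each of several given pairs, even if all points lie on two parallel lines.
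\end{theorem}

\begin{proof}
Let $\Gamma$ have vertex set $\{1,\dots,n\}$, and let $N=n^3$. For $1\leq c\leq N$, \emph{column} $c$ consists of the points $(c,0)$ and $(c,n)$. \emph{Section} $i$ consists of the columns $c$ with $(i-1)n^2<c\leq in^2$. Let $P_i^0$ be its lower points and $P_i^1$ its upper points. Put $s=(0,0)$ and $t=(N+1,0)$.

For each edge $ij$ of $\Gamma$, the set $X$ contains every pair in $P_i^0\times P_j^0$ and every pair in $P_i^1\times P_j^1$. The vertices of $G$ are all the points above. Its edges are the pairs in $X$, the pairs of consecutive points on either line, and the columns. The weight of an edge is the length of its segment. Every segment is horizontal or vertical, so its Euclidean and rectilinear lengths agree. The construction takes polynomial time.

\paragraph*{\textbf{The YES case.}}
Let $I_0,I_1$ be the two independent sets. Start with the straight walk from $s$ to $t$, of length $N+1$. For $i\in I_0$, go up at the first column of section $i$, along $P_i^1$, and down at the last column. This adds $2n$. For $i\notin I_0\cup I_1$, insert a loop around the rectangle bounding section $i$. This adds at most $2n^2+2n$, and there are at most $2\gamma n$ such sections.

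For $k\in\{0,1\}$, the walk visits all of $P_i^k$ whenever $i\notin I_k$. Every edge of $\Gamma$ has an endpoint outside $I_k$, so the walk covers $X$. Its length is at most
\[
(1+4\gamma)N+2n^2+1 .
\]

\paragraph*{\textbf{The NO case.}}
Consider a feasible walk or curve. By shortcutting we may assume that it is a polygonal curve with corners at input points. Let $\ell$ be its length.

For $k\in\{0,1\}$, the indices $i$ for which the curve misses a point of $P_i^k$ form an independent set of $\Gamma$. Hence at least $(1-2\gamma)N$ columns are \emph{full}, meaning that both of their points are visited.

For each column $c$, the vertical line with abscissa $c+1/2$ separates $s$ from $t$, so the curve crosses it an odd number of times. Let $c_1<\dots<c_g$ be the full columns whose line is crossed exactly once. For any other full column $c$, the strip between abscissas $c$ and $c+1$ is traversed at least three times. Therefore
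\[
\ell\geq 3\bigl((1-2\gamma)N-g\bigr).
\]

For $j<g$, consider the part of the curve between its crossings at $c_j+1/2$ and $c_{j+1}+1/2$. Both crossings are unique, so this part contains every visit to column $c_{j+1}$. That column is full, so the part has length at least $n$. The parts do not overlap, and thus $g\leq \ell/n+1$. Combining the two inequalities,
\[
(1+3/n)\,\ell\geq 3(1-2\gamma)N-3 .
\]

As $n$ grows, the ratio between the bounds of the two cases tends to $3(1-2\gamma)/(1+4\gamma)$. This exceeds $3-\varepsilon$ for small $\gamma$. Graphs of bounded size can be decided by brute force.
\qed
\end{proof}

For STAR WITH STOPS, the reduction of \cite[Theorem 2]{DT} already gives the bound we need.

\begin{proposition}
\label{prop:two}
Assume UGC. For every fixed $\lambda\geq0$ and $\varepsilon>0$, it is NP-hard to approximate STAR WITH STOPS within $2-\varepsilon$, even with one depot.
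\end{proposition}

\begin{proof}
Let $(V,X)$ be a graph whose minimum vertex covers have size $\tau\geq2$, and take $G=K(V)$. A solution with one depot and stops $U$ costs at least $(1+\lambda)|U|$. If the depot belongs to a minimum vertex cover, some solution costs $(1+\lambda)\tau$. By trying every depot, we turn an $\alpha$-approximation algorithm for STAR WITH STOPS into one for VC. The claim follows from \cite{KR}.
\qed
\end{proof}

\section{An approximation algorithm for the weighted case}
\label{sec:general}

The upper bound matching Theorem~\ref{thm:hard} is the threshold rounding of \cite{Slavik,KKPS}. We include it to check that distinct endpoints cause no further loss.

For a metric $d$ on a set $R$ with $|R|\geq3$, the \emph{subtour LP} minimizes $d(z)$ over $z\geq0$, subject to $z(\delta(\{v\}))=2$ for $v\in R$ and $z(\delta(S))\geq2$ for $\emptyset\neq S\subsetneq R$. Call its value $\textnormal{HK}(R)$. We use three published facts.
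\begin{enumerate}
\item[(a)] If $d$ is a metric on $V\supseteq R$, and $z\geq0$ on $K(V)$ has $z(\delta(S))\geq 2$ whenever $S$ separates two vertices of $R$, then $\textnormal{HK}(R)\leq d(z)$ \cite{GB}.
\item[(b)] A minimum spanning tree of $R$ costs at most $\textnormal{HK}(R)$. A minimum perfect matching of any even subset of $R$ costs at most $\textnormal{HK}(R)/2$ \cite{Wolsey}.
\item[(c)] A tour of $R$ of cost at most $(3/2-10^{-36})\,\textnormal{HK}(R)$ can be found in deterministic polynomial time \cite{KKO}.
\end{enumerate}

\begin{theorem}
\label{thm:three}
WEIGHTED PATH STAR has a $3$-approximation algorithm, and a $(3-10^{-36})$-approximation algorithm when $s=t$. Both bounds remain valid if each stop costs $\lambda\geq0$.
\end{theorem}

\begin{proof}
Minimize $d_G(x)+\lambda\sum_v y_v$ over $x,y\geq0$, subject to
\begin{align*}
y_u+y_v&\geq1 && \text{for } uv\in X,\\
x(\delta(S))&\geq 2y_v && \text{for } v\in S\subseteq V-\{s,t\},\\
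x(\delta(S))&\geq 1 && \text{for } S \text{ separating } s \text{ from } t.
\end{align*}
This is a relaxation of the problem, and its constraints can be separated by minimum cuts. The set $U=\{v:y_v\geq1/2\}$ covers $X$, and $|U|\leq2\sum_v y_v$.

Let $R=U\cup\{s,t\}$. The vector $2x$ has value at least $2$ on every cut separating two vertices of $R$. If $|R|\leq2$, this shows that the diameter of $R$ is at most $d_G(x)$, so the obvious route has length at most $2d_G(x)$. Otherwise $\textnormal{HK}(R)\leq2d_G(x)$ by (a). If $s=t$, apply (c). If $s\neq t$, take a minimum spanning tree of $R$, and add a minimum matching that makes $s$ and $t$ the only vertices of odd degree. By (b), an Euler walk of the result has length at most $3d_G(x)$.
\qed
\end{proof}

\begin{corollary}
Assume UGC and $\textnormal{P}\neq\textnormal{NP}$. The best polynomial-time approximation factor for WEIGHTED PATH STAR is exactly $3$, while closed routes admit a strictly smaller constant.
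\end{corollary}

Under these assumptions, the reduction from paths to tours in \cite{TVZ} cannot be extended to customers who have two possible locations.

\section{An approximation algorithm for costly stops}
\label{sec:stops}

The algorithm divides the customers into two kinds. On a long cycle of $G[X]$, every solution stops at half of the vertices or more. We can therefore afford to drive around the cycle and stop everywhere. Such a cycle already has even degrees, so it needs no parity correction.

Once the long cycles are removed, VC can be solved exactly on the remaining customers. The saving on their stops will pay for detours. However, an arbitrary minimum vertex cover may be disjoint from the optimal stops, and then too many detours are needed. We begin by showing how to choose a better cover.

\begin{lemma}
\label{lem:hedge}
For every graph $H$ and every $\lambda\geq0$, there is a random vertex cover $A$ of $H$ such that, for every vertex cover $B$ of $H$,
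\[
\mathbb{E}\bigl[\lambda|A|+3|A-B|\bigr]\leq(\lambda+3/2)\,|B| .
\]
\end{lemma}

\begin{proof}
Put $c=\lambda+3/2$ and $f(y)=\lambda+3(1-y)$. By the minimax theorem, we may fix a distribution $\mu$ on vertex covers $B$, and look for a random $A$, independent of $B$, that satisfies the inequality on average. Let $y_v=\Pr[v\in B]$. It is enough to achieve
\begin{equation}
\label{eq:pointwise}
\Pr[v\in A]\,f(y_v)\leq c\,y_v\qquad\text{for every vertex } v.
\end{equation}

The function $c/f(u)$ increases on $[0,1/2]$ and equals $1$ at $u=1/2$. So there is a random $\theta\in[0,1/2]$ with $\Pr[\theta\leq u]=c/f(u)$ on this interval. Independently draw $B'$ from $\mu$, and let
\[
A=\{v: y_v>1-\theta\}\cup\{v\in B': y_v\geq\theta\}.
\]
For each edge $vw$ we have $y_v+y_w\geq1$. If one of the two values is below $\theta$, the other endpoint is in $A$. Otherwise $A$ contains the endpoints that lie in $B'$. Thus $A$ is a vertex cover.

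If $y_v\leq1/2$, then $\Pr[v\in A]=y_v\,c/f(y_v)$, and \eqref{eq:pointwise} holds with equality.

Now let $y_v=1-u$ with $u<1/2$, and write $a=f(u)$ and $b=f(1-u)$. The vertex $v$ is missing from $A$ exactly when $v\notin B'$ and $\theta\leq u$, which has probability $uc/a$. So \eqref{eq:pointwise} reads $(1-uc/a)\,b\leq c(1-u)$, or equivalently
\[
ab\leq c\bigl((1-u)a+ub\bigr).
\]
Since $a+b=2c$, the left side is at most $c^2$. Since also $a\geq b$ and $u<1/2$, the right side is at least $c^2$.
\qed
\end{proof}

\begin{lemma}
\label{lem:list}
Fix $h\geq3$. Given $\lambda\geq 0$ and a graph $H$ without cycles of length $h$ or more, we can compute in polynomial time a list $\mathcal{A}$ of vertex covers with the following property. For every vertex cover $B$ of $H$, some $A\in\mathcal{A}$ satisfies
\begin{equation}
\label{eq:list}
\lambda|A|+3|A-B|\leq(\lambda+3/2)\,|B| .
\end{equation}
\end{lemma}

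\begin{proof}
In a depth-first search forest of $H$, every edge joins a vertex to one of its $h-2$ nearest ancestors. Taking each vertex together with these ancestors as a bag gives a tree decomposition of width at most $h-2$. By dynamic programming, we can therefore minimize any linear function over the convex hull $P$ of the vertex covers of $H$.

By Lemma~\ref{lem:hedge}, some $p\in P$ satisfies
\begin{equation}
\label{eq:lp}
(\lambda+3)\sum_v p_v\leq\sum_{v\in B}(\lambda+3/2+3p_v)\qquad\text{for every vertex cover } B.
\end{equation}
These inequalities can be separated by computing a minimum weight vertex cover. We can separate over $P$ because we can optimize over it. Hence the ellipsoid method finds such a point $p$, and writes it as a convex combination of at most $|V(H)|+1$ vertex covers, in polynomial time \cite[Chapter 6]{GLS}. Let $\mathcal{A}$ consist of these covers. Inequality \eqref{eq:lp} says that \eqref{eq:list} holds on average over $\mathcal{A}$, so it holds for some member.
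\qed
\end{proof}

Next we describe how the stops are connected. Let $R$ be a set of terminals in a connected unweighted graph $G'$. For $e\subseteq R$ with $|e|\in\{2,3\}$, let
\[
\kappa(e)=\min_{v\in V(G')}\ \sum_{t\in e}d_{G'}(v,t).
\]
This is the number of edges of a smallest tree containing $e$. A \emph{connector} is a family of such sets that forms a connected hypergraph on $R$, and its cost is the sum of their values $\kappa$. The next lemma is known \cite{PS,IK}, and we recall the reduction.

\begin{lemma}
\label{lem:connector}
A minimum cost connector can be computed in polynomial time.
\end{lemma}

\begin{proof}
Build a multigraph whose edges come in pairs. A set $\{a,b,c\}$ contributes the pair $ab,ac$. A set $\{a,b\}$ contributes $ab$, paired with an edge from $a$ to a new leaf. The pair of $e$ has weight $M(|e|-1)-\kappa(e)$, where $M$ exceeds the sum of all values $\kappa$.

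Finding a maximum weight set of pairs whose union is a forest is a weighted linear matroid parity problem. It is solvable in deterministic polynomial time \cite{IK}. By the choice of $M$, the optimal forest connects $R$, and it is cheapest among those that do.

Every connector yields such a forest at no greater cost. Scan its sets in any order, keep in each set one element from every current component that it meets, and discard singletons. Removing elements from a set does not increase $\kappa$.
\qed
\end{proof}

If there is one depot and it covers $X$ alone, staying there is optimal. We exclude this case from now on. The full procedure is Algorithm~\ref{alg:stops}.

\begin{algorithm}
\caption{Approximation algorithm for STAR WITH STOPS}
\label{alg:stops}
\begin{algorithmic}[1]
\Require An instance $(G,X,\lambda,Q)$ and a constant $h\geq3$.
\State Find a maximal family $C_1,\dots,C_r$ of vertex-disjoint cycles of $G[X]$, each of length at least $h$. Let $D$ be the set of their vertices.
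\State Let $H$ consist of the edges of $X$ that have no endpoint in $D$, with their endpoints. Compute the list $\mathcal{A}$ of Lemma~\ref{lem:list} for $H$.
\State Form $G'$ by contracting each $C_i$, and then merging all vertices that contain a depot into one root. Call the root and the other contracted cycles \emph{hubs}.
\ForAll{$A\in\mathcal{A}$}
\State Find a minimum cost connector in $G'$ whose terminals are the hubs and $A-Q$.
\State In $G$, take one copy of each $C_i$ and two copies of the edges of each tree of the connector. Traverse every component by an Euler tour, with stops $D\cup A$.
\EndFor
\State \textbf{return} the cheapest solution found.
\end{algorithmic}
\end{algorithm}

For the analysis, fix an optimal solution with total length $L$ and stops $U^*$, so that $\opt=L+\lambda|U^*|$. We may assume that every stop is an endpoint of an edge of $X$. Then every stop lies on a walk of positive length. Indeed, if there are several depots, none of them is a stop. If there is only one, some walk has positive length and contains it. We discard the walks of length $0$, and note that $|U^*|\leq L$.

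Let $q=|U^*\cap D|$ and $B=U^*\cap V(H)$. Then $B$ is a vertex cover of $H$, and $q+|B|\leq|U^*|$. Since $U^*$ covers the edges of every $C_i$,
\begin{equation}
\label{eq:half}
hr\leq|D|\leq2q .
\end{equation}

\begin{lemma}
\label{lem:bound}
For every vertex cover $A$ of $H$, the hubs and $A-Q$ have a connector in $G'$ of cost at most
\[
L-q+r+\tfrac32\,|A-B| .
\]
\end{lemma}

\begin{proof}
Orient the optimal walks, and cut them at every visit to $D\cup Q$. Each resulting \emph{piece} starts and ends in a hub. Every vertex of $U^*\cap D$ is the last vertex of a piece, so there are at least $q$ pieces.

Every $C_i$ contains a stop, and every optimal walk contains a depot. So the pieces connect all the hubs, of which there are at most $r+1$. Choose at most $r$ pieces that form a spanning tree on the hubs, and keep them whole. Delete the last edge of every other piece. The total length is now at most $L-q+r$. Every vertex of $B$ still occurs in a piece, either as a former inner vertex or, if it is a depot, as a first vertex.

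Give each $a\in A-Q$ an \emph{anchor}, which is one occurrence of a vertex in a piece. If $a\in B$, use an occurrence of $a$. Otherwise $a$ has a neighbor in $H$, this neighbor belongs to $B$, and we use an occurrence of it.

For each piece, make a list $t_0,\dots,t_j$ of distinct terminals. It begins with the hub where the piece starts, and continues with the vertices anchored in the piece, in the order of their anchors. If the piece was kept whole, the list ends with its final hub. The hubs are anchored at the ends of the piece.

If $j\geq 1$, split the list into consecutive groups, with neighboring groups sharing one terminal. We split either at all even inner indices or at all odd inner indices. Both choices give groups of two or three terminals. One of them shares at most half of the list's members of $A-B$, and we use that one.

A group is connected by the part of the piece between its first and last anchors, together with one edge for each of its members in $A-B$. These parts do not overlap. Therefore the groups of a piece cost at most its length, plus $3/2$ times the number of members of $A-B$ in its list.

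The groups of each list connect it, each list contains a hub, and the lists of the whole pieces connect the hubs. So the groups form a connector. Summing over the pieces gives the bound.
\qed
\end{proof}

\begin{theorem}
\label{thm:stops}
For every fixed $\varepsilon>0$, STAR WITH STOPS has a deterministic polynomial-time algorithm with approximation factor
\[
2+\varepsilon+\frac{\max\{0,\ 3/2-\lambda\}}{1+\lambda}.
\]
In particular, the factor is $2+\varepsilon$ whenever $\lambda\geq3/2$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:stops} with $h=\max\{3,\lceil4/\varepsilon\rceil\}$. To find a cycle of length at least $h$, try every simple path on $h$ vertices, and test whether its ends remain connected after deleting its inner vertices. So the first step is polynomial. By maximality, $H$ has no cycle of length $h$ or more. The other steps are then polynomial by Lemmas~\ref{lem:list} and~\ref{lem:connector}.

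Every candidate solution is feasible. The set $D\cup A$ covers $X$, and all degrees in the multigraph are even. The connector links every terminal to the root, and every contracted cycle is included in full. Hence each component, and each stop, is connected to a depot.

Choose $A\in\mathcal{A}$ satisfying \eqref{eq:list} for our set $B$. By Lemma~\ref{lem:bound} and \eqref{eq:half}, the walks built for $A$ have total length at most
\[
|D|+2(L-q+r)+3|A-B|\leq 2L+2r+3|A-B| .
\]
Their stops cost $\lambda|D|+\lambda|A|\leq 2\lambda q+\lambda|A|$. By \eqref{eq:list}, the total cost is at most
\begin{align*}
2L+2r+2\lambda q+(\lambda+3/2)|B|
&=2\bigl(L+\lambda q+\lambda|B|\bigr)+2r+(3/2-\lambda)|B|\\
&\leq 2\,\opt+2r+(3/2-\lambda)|B| .
\end{align*}
Finally, $2r\leq4q/h\leq\varepsilon L\leq\varepsilon\,\opt$ by \eqref{eq:half}. Also $|B|\leq\opt/(1+\lambda)$, because $|B|\leq|U^*|\leq L$.
\qed
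\end{proof}

Together with Proposition~\ref{prop:two}, this determines the threshold.

\begin{corollary}
Assume UGC and $\textnormal{P}\neq\textnormal{NP}$. For every fixed $\lambda\geq3/2$, the infimum of the polynomial-time approximation factors for STAR WITH STOPS is exactly $2$.
\end{corollary}

\section{Open questions}
\label{sec:open}

The main question left is whether STAR itself has a $(2+\varepsilon)$-approximation algorithm. Theorem~\ref{thm:stops} gives $9/4+\varepsilon$ for $\lambda=1$, and improves on $3$ only for $\lambda>1/4$. The stop cost is needed solely to pay for the term $3|A-B|$. Removing this term seems to require choosing the stops and their connections together.

For weighted closed routes, Theorem~\ref{thm:three} shows that the threshold is below $3$, and we do not determine it. The reduction of Theorem~\ref{thm:hard} does not apply, since a returning truck can drive out along one line and back along the other.

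Finally, our algorithm assumes that all stops cost the same, which is what makes every long cycle affordable. Does the factor $2+\varepsilon$ persist if each crossing has its own stop cost, at least $3/2$?

\end{document}
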